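# Integer step networks with several inputs: when is rounding the only error?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network with one hidden layer of step neurons and integer weights has an integer output, so it cannot do better than rounding its target. With one input it comes arbitrarily close to this bound. We ask whether the same holds with several inputs. We prove that it does for every input distribution and every concave loss that grows more slowly than linearly. In particular, such a network computes any measurable integer labelling exactly, outside a set of arbitrarily small probability. The growth condition is sharp up to a logarithm: for the loss $t\log(e+t)$ and Cauchy inputs, no nonzero target of bounded support can be approximated. The rounding bound also fails to be reached for the mean square error on the cube.

**Keywords:** Artificial neural networks, Integer weights, Step function, Approximation, Venetian blinds.

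## 1. Introduction

Cybenko [5] and Hornik [10] showed that one hidden layer suffices for universal approximation. These theorems allow real gains in the output node. With step neurons and integer gains the situation is different, because every neuron then adds a jump of size at least one along a whole hyperplane.

Bao, Zhou and Yan [1] studied such networks on $[0,1]$. Their $L^2$ bound consists of a projection error, which vanishes as the number of bits grows, and a rounding error. For several inputs they replace the step neuron by the indicator of a box. This leaves a question about the original neurons: *with unlimited width and word length, is rounding still the only error?* In essence, can an integer combination of indicators of half-spaces imitate a box?

Other work on quantized approximation uses freedom that is absent here. Güntürk and Li [9] use many layers. Leonardi and Spallanzani [11] use two hidden layers and real gains. The theorems on sums with unit coefficients in [3,12] give density in spaces of real-valued functions, which is impossible for step neurons.

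The closest results are geometric. Davies [6] covered any measurable plane set by lines whose union has the same area, Csörnyei [4] extended this to arbitrary measures, and Falconer [8] constructed sets with prescribed projections. We borrow their "Venetian blind" idea. Those theorems control which points are covered, whereas a network must also get the signed multiplicity of the covering exactly right.

For $d\ge2$ inputs we will show that:

(i) for the mean square error on the cube, rounding is not the only error;

(ii) for every sublinear loss and every input distribution, it is;

(iii) statement (ii) fails for the loss $t\log(e+t)$.

Statement (ii) is the main result. It implies that, for classification up to a small probability of error, neither real gains nor a threshold in the output node are needed.

Section 2 gives the definitions and the classical facts that we use. Section 3 states and proves the results. Section 4 summarizes them and lists the cases left open.

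## 2. Preliminaries

Throughout, $d\ge2$, and $|S|$ is the Lebesgue measure of a set $S$. A network with one hidden layer computes

$$G(X)=\sum_{i}\alpha_i\,\sigma(W_i^TX+\theta_i),\qquad X\in\mathbb R^d, \tag{1}$$

where the sum is finite. Here $\alpha_i$ is the gain, $W_i$ the weight vector and $\theta_i$ the threshold of the $i$th neuron.

**Definition 1.** *The step function is $\sigma(x)=0$ for $x<0$ and $\sigma(x)=1$ for $x\ge0$.*

**Definition 2.** *$\mathrm{NW}_d$ is the set of networks (1) with $\alpha_i,\theta_i\in\mathbb Z$ and $W_i\in\mathbb Z^d$. $\mathrm{RW}_d$ is the larger set in which only the gains must be integers.*

**Definition 3.** *A sublinear loss is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)/t\to0$ as $t\to\infty$.*

Examples are $\min(t,1)$, $t^p$ with $0<p<1$, and $t/\log(e+t)$. Every sublinear loss is subadditive. In particular,

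$$\varphi(nt)\le n\varphi(t),\qquad n=0,1,2,\dots \tag{2}$$

**Definition 4.** *Write $X=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. For affine functions $a(z)$ and $w(z)$, the wedge with base $a$ and width $w$ is*

$$\langle a,w\rangle(z,y)=\sigma(y-a(z))-\sigma(y-a(z)-w(z)).$$

A wedge belongs to $\mathrm{RW}_d$. For fixed $z$ it equals $\operatorname{sign}w(z)$ on a half-open interval with endpoints $a(z)$ and $a(z)+w(z)$, and it is zero elsewhere.

The negative results use two classical operators.

**Definition 5.** *The wave operator $C_t$ on $L^2(\mathbb R^2)$ is the Fourier multiplier $\cos(t|\xi|)$.*

Thus $C_tu$ solves the wave equation with initial position $u$ and initial velocity zero. Let $D_\rho$ be the open disc of radius $\rho$ about the origin. By Plancherel's theorem and finite speed of propagation, $C_t$ extends to locally square integrable functions, and

$$\|C_tu\|_{L^2(D_\rho)}\le\|u\|_{L^2(D_{\rho+t})}. \tag{3}$$

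The formulas of d'Alembert and Poisson [7, §2.4], extended from smooth data by (3), give almost everywhere

$$2C_t\,\sigma(W^TX+\theta)=\sigma(W^TX+\theta+t|W|)+\sigma(W^TX+\theta-t|W|) \tag{4}$$

and, if $u$ vanishes outside $D_r$ and $t>|X|+r$,

$$C_tu(X)=-\frac{t}{2\pi}\int\frac{u(Y)\,dY}{(t^2-|X-Y|^2)^{3/2}}. \tag{5}$$

**Definition 6.** *Let $d\gamma=dx/(\pi(1+x^2))$ be the Cauchy distribution. The conjugate of $u\in L^1(\gamma)$ is*

$$Hu(x)=\frac1\pi\,\mathrm{p.v.}\!\int\Big(\frac1{x-s}+\frac{s}{1+s^2}\Big)u(s)\,ds.$$

The substitution $x=\tan(\vartheta/2)$ turns $H$ into conjugation on the circle. Hence $H1=0$, and $H^2u=-u+\int u\,d\gamma$ on $L^2(\gamma)$. The inequalities of Kolmogorov and Zygmund [13, Chapters IV and VII] state that, for an absolute constant $c$,

$$\gamma\{|Hu|>\lambda\}\le\frac c\lambda\int|u|\,d\gamma,\qquad \int|Hu|\,d\gamma\le c\int|u|\log(e+|u|)\,d\gamma+c. \tag{6}$$

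## 3. Main results

We begin with a negative result for the mean square error. It shows that the indicator of a small box at the centre of the cube cannot be approximated, although its rounding error is zero. The proof rests on the fact that $2C_t$ preserves integer gains. This is related to Boman's observation [2] that a Radon transform can be supported on the tangent lines of a circle.

**Theorem 1.** *Let $f\in L^2([0,1]^d)$ vanish outside a ball of radius $r<1/2$ about the centre of the cube. If $f$ is a limit in $L^2([0,1]^d)$ of networks from $\mathrm{RW}_d$, then $f=0$ almost everywhere.*

*Proof.* Pass to a subsequence with summable squared errors. By Fubini's theorem it converges on almost every slice on which $x_3,\dots,x_d$ are fixed. A slice of a network belongs to $\mathrm{RW}_2$, so we may assume $d=2$. Move the centre to the origin and extend $f$ by zero.

Put $\rho=(1/2-r)/3$ and let $r+\rho<t<r+2\rho$. By (4), $2C_tG$ is integer-valued for every $G\in\mathrm{RW}_2$. Since $\rho+t<1/2$, inequality (3) shows that $2C_tf$ is integer-valued almost everywhere on $D_\rho$.

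Let $v(X,t)$ be the right side of (5) for $u=f$. It is real analytic on $D_\rho\times(r+\rho,\infty)$, and $2v$ is integer-valued for $t<r+2\rho$. Therefore $v$ is constant. Letting $t\to\infty$ shows that $v=0$. Expanding (5) in powers of $t^{-2}$ gives

$$\int f(Y)\,|X-Y|^{2k}\,dY=0,\qquad X\in D_\rho,\quad k=0,1,2,\dots$$

So the real analytic function $f*e^{-|\cdot|^2}$ vanishes on $D_\rho$, and hence everywhere. Taking Fourier transforms gives $f=0$. ∎

Next we construct networks for sublinear losses. We repeatedly cut wedges into thinner ones and slightly change their total width. The first lemma bounds the overlap created by one such step.

**Lemma 1.** *Let $m,m'>0$, and let $Z$ be the sum of the indicators of $M$ intervals $I_i=[a_i,a_i+m/M)$. Replace each $I_i$ by $N$ half-open intervals of length $m'/(MN)$ with left endpoints*

$$a_i+\frac{(k+U_i)\,m}{MN},\qquad k=0,\dots,N-1,$$

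*where the $U_i$ are independent and uniform on $[0,1)$. Let $Z'$ be the sum of the new indicators. Then*

$$\mathbb E\|Z'\|_2^2\le\Big(\frac{m'}{m}\Big)^2\|Z\|_2^2+\min\Big\{m',\ |m'-m|+\frac{m'^2}{mN}\Big\}. \tag{7}$$

*Proof.* Put $r=m'/m$, $h=m'/(MN)$ and $K=h^{-1}\mathbf 1_{[0,h)}$. Let $Y_i(y)$ be the number of intervals that replace $I_i$ and contain $y$. It counts the points of a uniformly shifted arithmetic progression, with spacing $m/(MN)$, in the interval $I_i\cap(y-h,y]$. Hence

$$\mathbb EY_i=r\,\mathbf 1_{I_i}*K,\qquad \|\mathbb EZ'\|_2=r\|Z*K\|_2\le r\|Z\|_2 .$$

Almost surely $Y_i(y)$ takes one of two consecutive integer values. Its variance is therefore at most the distance from its mean to $\mathbb Z$, and so

$$\operatorname{Var}Y_i(y)\le\min\{\mathbb EY_i(y),\ |\mathbb EY_i(y)-\mathbf 1_{I_i}(y)|\}.$$

The first term has integral $m'/M$. Since $\|\mathbf 1_{I_i}*K-\mathbf 1_{I_i}\|_1\le h$, the second has integral at most $|r-1|m/M+rh$. By independence,

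$$\mathbb E\|Z'\|_2^2=\|\mathbb EZ'\|_2^2+\sum_{i=1}^M\int\operatorname{Var}Y_i(y)\,dy,$$

and (7) follows. ∎

Let $Q=[-1,1)^{d-1}\times[-\tfrac12,\tfrac32)$, a cube of side $2$. The next lemma gives networks that recover a fixed fraction of $\mathbf 1_Q$ and are rarely nonzero outside $Q$.

**Lemma 2.** *There are a constant $\kappa=\kappa(d)<1$ and nonnegative networks $B_N\in\mathrm{RW}_d$, $N>8$, such that:*

1. $\int_Q|1-B_N|\le\kappa|Q|$;
2. $\int B_N(z,y)\,dy\le1$ *for every $z$;*
3. *for every $z$, the measure $s_N(z)$ of the set $\{y:(z,y)\notin Q,\ B_N(z,y)\ne0\}$ tends to $0$ as $N\to\infty$.*

*Proof.* Define $\eta\in(0,1)$, $C$ and $\beta$ by

$$(1-\eta)^{d-1}=\frac45,\qquad C=1+\frac{8(d-1)}{\eta^2},\qquad \beta=\frac1{2C}.$$

Consider the closed path in $\mathbb R^{d-1}$ that goes from $0$ straight to each of $\pm e_1,\dots,\pm e_{d-1}$ and back, in turn. Cut it into $n=4(d-1)N$ steps of length $1/N$, with vertices $\tau_0,\dots,\tau_n$. Put

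$$m_j(z)=1-\tau_j^Tz\quad(0\le j\le n),\qquad m_{n+1}(z)=\beta.$$

Note that $m_0=m_n=1$.

Stage $j$ of the construction consists of $N^j$ wedges of width $m_j/N^j$. Stage $0$ is $\langle0,1\rangle$. To pass from stage $j$ to stage $j+1$, replace each wedge with base $a$ by

$$\Big\langle a+\frac{(k+U)\,m_j}{N^{j+1}},\ \frac{m_{j+1}}{N^{j+1}}\Big\rangle,\qquad k=0,\dots,N-1. \tag{8}$$

Here $U$ is uniform on $[0,1)$ and is drawn independently for each wedge that is replaced. Let $Z_j$ be the sum of the wedges of stage $j$, and let $B_N=Z_{n+1}$. The last wedges have constant positive width. So $B_N\ge0$ and $\int B_N(z,y)\,dy=\beta$, which proves property 2.

Fix $z$ and put $R=1+\|z\|_\infty$, so that $|m_j(z)|\le R$ for all $j$. Each base in (8) lies in the closed interval of the replaced wedge, whatever the sign of $m_j(z)$. Hence the final intervals descending from an interval of stage $j$ lie within distance $\sum_{l>j}RN^{-l}\le2RN^{-j-1}$ of it. For every outcome of the random choices this gives

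$$\operatorname{supp}B_N(z,\cdot)\subset\Big[-\frac{2R}N,\,1+\frac{2R}N\Big],\qquad |\operatorname{supp}B_N(z,\cdot)|\le\min_{j\le n}|m_j(z)|+\frac{4R}N. \tag{9}$$

If $\|z\|_\infty<1$, the inclusion gives $s_N(z)=0$. If $\|z\|_\infty\ge1$, then $1-\tau^Tz$ vanishes at some point $\tau$ of the path. So $\min_j|m_j(z)|\le R/N$ and $s_N(z)\le5R/N$. This proves property 3.

Now let $\|z\|_\infty\le1-\eta$. Then $m_j(z)\ge\eta$ for $j\le n$, and $|m_{j+1}(z)-m_j(z)|\le1/N$ for $j<n$. Put

$$S_j=\mathbb E\|Z_j(z,\cdot)\|_2^2\big/m_j(z)^2 .$$

We have $S_0=1$. Lemma 1, applied conditionally on stage $j$, gives $S_{j+1}\le S_j+2/(\eta^2N)$ for $j<n$. Thus $S_n\le C$. In the last step we use the first term of the minimum in (7) and obtain

$$\mathbb E\|B_N(z,\cdot)\|_2^2\le C\beta^2+\beta=\tfrac32\beta .$$

Every integer $b$ satisfies $1-|1-b|\ge2b-b^2$. Therefore

$$\mathbb E\int\big(1-|1-B_N(z,y)|\big)\,dy\ge2\beta-\tfrac32\beta=\tfrac12\beta .$$

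For the other $z\in(-1,1)^{d-1}$ the same integral is at least $-\int B_N\,dy=-\beta$. In both cases the integrand vanishes outside $Q$, by (9). So

$$\mathbb E\int_Q\big(1-|1-B_N|\big)\ge2^{d-1}\Big(\frac45\cdot\frac\beta2-\frac\beta5\Big)=\frac\beta{10}|Q|.$$

For each $N$, some outcome therefore satisfies property 1 with $\kappa=1-\beta/10$. ∎

Now fix a sublinear loss $\varphi$ and a Borel probability measure $\mu$ on $\mathbb R^d$. Define the best error by

$$\operatorname{err}(f)=\inf_{G\in\mathrm{NW}_d}\int\varphi(|f-G|)\,d\mu .$$

This quantity is even and subadditive in $f$, and it is at most $\int\varphi(|f|)\,d\mu$. It does not change when a member of $\mathrm{NW}_d$ is added to $f$.

**Lemma 3.** *For every Borel set $E$ and every integer $k\ge1$,*

$$\operatorname{err}(k\mathbf 1_E)\le\kappa\,\varphi(k)\,\mu(E).$$

*Proof.* By inner regularity and subadditivity we may assume that $E$ is compact. Fix $\delta>0$, and put

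$$E_\delta=E+[-2\delta,2\delta]^d,\qquad A=\{u\in\mathbb R^d:\ \delta(Q+u)\text{ meets }E\}.$$

The set $A$ is bounded. For $v\in[0,2)^d$ define

$$F_v(X)=\sum_{u\in A\cap(v+2\mathbb Z^d)}\mathbf 1_Q(X/\delta-u),\qquad G_v(X)=\sum_{u\in A\cap(v+2\mathbb Z^d)}B_N(X/\delta-u).$$

Then $G_v\in\mathrm{RW}_d$. The cubes $\delta(Q+u)$, $u\in v+2\mathbb Z^d$, tile the space, so $\mathbf 1_E\le F_v\le\mathbf 1_{E_\delta}$. By subadditivity of $\varphi$, for each $X$,

$$2^{-d}\int_{[0,2)^d}\varphi\big(k|F_v(X)-G_v(X)|\big)\,dv\le2^{-d}\int_{X/\delta-A}\varphi\big(k|\mathbf 1_Q-B_N|\big). \tag{10}$$

Split the right side into its parts inside and outside $Q$. The first part is zero unless $X\in E_\delta$. By (2) and property 1, it is at most $\kappa\varphi(k)$.

For the second part put

$$\psi_N(z)=\int_{\{y:\,(z,y)\notin Q\}}\varphi(kB_N(z,y))\,dy .$$

By (2) and property 2, $\psi_N\le\varphi(k)$. By Jensen's inequality, $\psi_N\le s_N\varphi(k/s_N)$, read as $0$ when $s_N=0$. Property 3 and sublinearity now give $\psi_N(z)\to0$ for every $z$.

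The second part is at most the integral of $\psi_N$ over the projection of $X/\delta-A$ to the $z$ coordinates. This projection is a translate of a fixed bounded set. So the second part is bounded uniformly in $X$ and $N$, and it tends to zero for each $X$. By dominated convergence, as $N\to\infty$,

$$2^{-d}\int_{[0,2)^d}\!\int\varphi\big(|k\mathbf 1_E-kG_v|\big)\,d\mu\,dv\le\varphi(k)\big(\mu(E_\delta\setminus E)+\kappa\mu(E_\delta)\big)+o(1). \tag{11}$$

In a family of parallel hyperplanes, only countably many have positive $\mu$-measure. Hence, for almost every $v$, all hyperplanes of the neurons of $G_v$ are $\mu$-null. Choose such a $v$ for which the inner integral in (11) is at most its average.

Approximate the weights and thresholds of $G_v$ by rational numbers. The resulting networks converge to $G_v$ boundedly and $\mu$-almost everywhere. They belong to $\mathrm{NW}_d$, because multiplying the argument of a step neuron by a positive common denominator does not change the neuron. So $\operatorname{err}(k\mathbf 1_E)$ is at most the right side of (11). Let $N\to\infty$, and then $\delta\to0$. ∎

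**Theorem 2.** *Let $\mu$ be any Borel probability measure on $\mathbb R^d$ and $\varphi$ any sublinear loss. For every Borel function $f$ with $\int\varphi(|f|)\,d\mu<\infty$,*

$$\inf_{G\in\mathrm{NW}_d}\int\varphi(|f-G|)\,d\mu=\int\varphi\big(\operatorname{dist}(f,\mathbb Z)\big)\,d\mu. \tag{12}$$

*In particular, for every Borel function $f:\mathbb R^d\to\mathbb Z$ and every $\varepsilon>0$, some $G\in\mathrm{NW}_d$ satisfies*

$$\mu\{X:\ G(X)\ne f(X)\}<\varepsilon. \tag{13}$$

*Proof.* Let $h$ be an integer-valued Borel function with $\int\varphi(|h|)\,d\mu<\infty$. By Lemma 3 and subadditivity,

$$\operatorname{err}(h)\le\kappa\sum_{0<|k|\le K}\varphi(|k|)\,\mu\{h=k\}+\int_{|h|>K}\varphi(|h|)\,d\mu .$$

Letting $K\to\infty$ gives $\operatorname{err}(h)\le\kappa\int\varphi(|h|)\,d\mu$. For $G\in\mathrm{NW}_d$ the function $h-G$ satisfies the same hypotheses, so

$$\operatorname{err}(h)=\operatorname{err}(h-G)\le\kappa\int\varphi(|h-G|)\,d\mu .$$

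Taking the infimum over $G$ gives $\operatorname{err}(h)\le\kappa\operatorname{err}(h)$. Since $\operatorname{err}(h)$ is finite and $\kappa<1$, it is zero.

Now take $h=\lfloor f+1/2\rfloor$. Then $\operatorname{err}(f)\le\operatorname{err}(h)+\int\varphi(|f-h|)\,d\mu$, which is the right side of (12). The reverse inequality holds because networks are integer-valued. The choice $\varphi(t)=\min(t,1)$ gives (13). ∎

The networks in this proof are very large. The block $B_N$ alone uses $2N^{4(d-1)N+1}$ neurons, with gains $\pm1$. Theorem 2 identifies the limiting error but does not give a practical number of neurons.

Next we show that the growth condition on $\varphi$ is nearly the best possible.

**Theorem 3.** *Let $\mu=\gamma^d$ be the product of $d$ Cauchy distributions, and let $f$ be a Borel function of bounded support. Suppose that networks $G_n\in\mathrm{RW}_d$ satisfy*

$$\int|f-G_n|\log(e+|f-G_n|)\,d\mu\to0. \tag{14}$$

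*Then $f=0$ almost everywhere. The same conclusion holds if $G_n\to f$ in $L^p(\mu)$ for some $p>1$.*

*Proof.* Convergence in $L^p(\mu)$ implies (14). As in Theorem 1, slicing reduces the proof to $d=2$. Let $H_1$ and $H_2$ denote conjugation in $x_1$ and $x_2$, and put $T=H_2H_1$.

Apply the second inequality in (6) to $K(f-G_n)$, where $K\ge1$, and integrate in $x_2$. This gives

$$\|H_1(f-G_n)\|_{L^1(\mu)}\le c(1+\log K)\int|f-G_n|\log(e+|f-G_n|)\,d\mu+\frac cK .$$

Hence $H_1G_n\to H_1f$ in $L^1(\mu)$. By the first inequality in (6), $TG_n\to Tf$ in measure.

Direct integration gives

$$H[\sigma(\cdot-a)](x)=\frac1\pi\log\frac{|x-a|}{\sqrt{1+a^2}}.$$

Applying $H$ once more shows that $H[\log|\cdot-a|]$ equals $-\pi\sigma(\cdot-a)$ plus a constant depending on $a$.

Consider a neuron $\sigma(w_1x_1+w_2x_2+\theta)$. If $w_1w_2=0$, then $T$ maps it to zero. Otherwise $H_1$ maps it to $\pm\pi^{-1}\log|w_1x_1+w_2x_2+\theta|$ plus a function of $x_2$ of logarithmic growth. So $T$ maps it to an integer-valued function, plus a function of $x_1$, plus a function of $x_2$.

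Functions of one variable are annihilated by the mixed difference

$$\Delta u=u(x_1,x_2)-u(x_1',x_2)-u(x_1,x_2')+u(x_1',x_2').$$

Thus $\Delta TG_n$ is integer-valued almost everywhere on $\mathbb R^4$. By convergence in measure, so is $\Delta Tf$.

Let $f$ vanish outside $[-R,R]^2$. By (14) it is Lebesgue integrable. For $x_1,x_2>R$, the function $Tf$ differs by functions of one variable from

$$V(x_1,x_2)=\frac1{\pi^2}\iint\frac{f(s_1,s_2)}{(x_1-s_1)(x_2-s_2)}\,ds_1\,ds_2 .$$

On $(R,\infty)^4$ the function $\Delta V$ is continuous and almost everywhere an integer, and it vanishes when $x_1=x_1'$. So it vanishes identically. Letting $x_1',x_2'\to\infty$ gives $V=0$. Expanding $V$ in powers of $1/x_1$ and $1/x_2$ shows that all moments of $f$ vanish. Hence $f=0$. ∎

Finally, the exact representation (13) extends to the sigmoids of the class NDF in [1], that is, to functions $\tilde\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a positive integer $K$ we have $\tilde\sigma(Kx+1)=\sigma(x)$ unless $-1/K<x<0$. These exceptional intervals decrease to the empty set. So for large $K$ this substitution changes a given network only on a set of arbitrarily small $\mu$-measure, and all its parameters remain integers.

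## 4. Conclusions

We have studied when integer step networks with several inputs are as accurate as rounding the target. They are so for every input distribution and every sublinear loss, and they compute every measurable integer labelling exactly with probability arbitrarily close to one. For the loss $t\log(e+t)$ this already fails. In particular, for $0<p<\infty$ with $p\ne1$, formula (12) with the loss $t^p$ holds for all input distributions if and only if $p<1$.

We have not decided the case $p=1$, nor the range $1\le p<2$ for the uniform distribution on the cube. The least number of neurons needed in (13), even for a box, also remains open.
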